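\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbbm{1}}

\begin{document}
\begin{frontmatter}

\title{The size of exponential-based tests for the NBUE family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a sample of lifetimes, the null hypothesis that their distribution is NBUE (New Better than Used in Expectation) can be tested by measuring how far the total time on test plot falls below the diagonal. We ask whether critical values may be computed under the exponential distribution. We show that the exponential is never least favourable: the size exceeds the nominal level $\alpha$ at every sample size $n\geq2$. However, the excess vanishes asymptotically, and for the supremum statistic and $\alpha<e^{-2}$ it equals $\exp\{-(1+o(1))\sqrt{n\log(1/\alpha)/2}\}$. Moreover, the exponential is exactly least favourable in a convex-order sense. This property characterises the NBUE family and yields tests that are valid for every $n$. No regularity of the distribution is assumed.
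\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}
The \textit{new better than used in expectation} (NBUE) property is one of the weakest notions of positive ageing in common use \citep{MO}. Most procedures related to it, starting from \cite{HP} and \cite{koul}, take exponentiality as the null hypothesis. \cite{LL} take the whole NBUE family as the null hypothesis instead, and measure departures from it through the \textit{total time on test} (TTT) transform. They observe that critical values must then come from a least favourable distribution or from the bootstrap, and they choose the bootstrap. The obvious candidate for the other route is the exponential. In this paper, we ask whether it is least favourable for their statistics and, if not, how much is lost by acting as though it were.

Some notation is needed. Let $F$ be a cumulative distribution function (CDF) on $[0,\infty)$, with mean $\mu_F\in(0,\infty)$, survival function $\overline F=1-F$ and left-continuous quantile function $F^{-1}$. Its TTT and excess wealth transforms are
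$$T_F(p)=\int_0^{F^{-1}(p)}\overline F(x)dx,\qquad W_F(p)=\mu_F-T_F(p).$$

\begin{definition}\label{def}
$F$ is NBUE, written $F\in\mathcal N$, if $\int_t^\infty\overline F(x)dx\leq\mu_F\overline F(t)$ for all $t\geq0$ or, equivalently, if $T_F(p)\geq\mu_Fp$ for all $p\in(0,1)$.
\end{definition}
Note that distributions in $\mathcal N$ may have atoms, and gaps in their support.

For smaller ageing families, our question has a classical answer. If $F$ has an increasing hazard rate on average, its scaled TTT plot is stochastically larger than that of an exponential sample \citep{BP}. Comparisons of this kind give tests of exact size for families defined by transform orders \citep{TS,LAO}. They hold sample by sample, and the NBUE condition, which only constrains an integral of $\overline F$, is too weak for them. Under the excess wealth order, \cite{KLX} compare individual sample spacings in the increasing convex order, but this does not control statistics of the whole plot. The guarantee stated by \cite{LL} is asymptotic, and concerns each fixed $F$ with a positive continuous density. They also mention tests by \cite{lando} that use a least favourable distribution. We know that work only through their description, and make no claim about its statistics.

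Our answer has three parts. First, the exponential is least favourable at every sample size if the TTT statistics are compared through convex functions. Second, it is never least favourable for the probability of rejection. The same argument shows that the tests of \cite{HP} and \cite{koul} are biased against the alternatives they were designed for. Third, the failure is extremely small, and we determine its exponential order: for the supremum statistic with exponential critical values, and any level $\alpha<e^{-2}\approx0.135$,
$$\sup_{F\in\mathcal N}P_F\{\text{reject}\}=\alpha+\exp\left\{-(1+o(1))\sqrt{\tfrac n2\log\tfrac1\alpha}\right\}.$$
This is the main result. The excess is far below the error of a Gaussian approximation, so the proof compares the two finite sample distributions directly. It combines the replacement method of Lindeberg and the smoothing method of Esseen with a recent Gaussian inequality of \cite{fog}.

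Section~\ref{s2} defines the tests and represents NBUE samples in terms of exponential ones. Section~\ref{s3} contains the finite sample results, and Section~\ref{s4} the asymptotic ones. Section~\ref{s5} gives an explicit example. The proofs are collected in the Appendix.

\section{The tests and their size}\label{s2}
Throughout, $E,E_1,E_2,\ldots$ are independent unit exponential variables, and $P_E$ refers to sampling from their distribution. The letters $C$ and $\kappa$ denote positive constants, which may change between occurrences and never depend on $n$ or $F$.

Let $X_1,\ldots,X_n$ be an i.i.d.\ sample from $F$, with $n\geq2$. The TTT statistics are $\mathbf T=(T_1,\ldots,T_n)$, where $T_k=\sum_i\min(X_i,X_{(k)})$ and $T_0=0$. The vector computed from $E_1,\ldots,E_n$ is denoted by $\Gamma$; its increments are independent unit exponentials. Let $\widehat\delta$ be the piecewise linear function with $\widehat\delta(k/n)=k/n-T_k/T_n$, and let $\Psi_r(v)=\|v_+\|_r$ be the $L^r[0,1]$ norm of the positive part of $v$. The statistics of \cite{LL} are
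$$\widehat\Psi_r=\sqrt n\,\Psi_r(\widehat\delta),\qquad 1\leq r\leq\infty.$$
Equivalently, $\widehat\Psi_r=\sqrt n\,\psi(\mathbf T)/T_n$, where $\psi(u)$ is $\Psi_r$ applied to the linear interpolation of $k/n\mapsto ku_n/n-u_k$, with $u_0=0$. The function $\psi$ is convex, positively homogeneous, $2$-Lipschitz in the maximum norm, and nonincreasing in $u_1,\ldots,u_{n-1}$.

Fix $\alpha\in(0,1/2)$. Under $P_E$, $\widehat\Psi_r$ is a convex function of a uniform point of a simplex. Its only atom is therefore at $0$, with mass at most $P(\Gamma_1/\Gamma_n\geq1/n)\leq1/2$. Hence there is $c_n>0$ such that $P_E(\widehat\Psi_r>c_n)=\alpha$. We reject $\mathcal H_0^{NBUE}:F\in\mathcal N$ when $\widehat\Psi_r>c_n$, and we study the \textit{excess size}
$$\Delta_{n,r}(\alpha)=\sup_{F\in\mathcal N}P_F(\widehat\Psi_r>c_n)-\alpha.$$

Consistency raises no difficulty. If $F\notin\mathcal N$, then $p-T_F(p)/\mu_F$ is positive on an interval, by left continuity, and it is the almost sure limit of $\widehat\delta(p)$ at its continuity points. Thus $\widehat\Psi_r\to\infty$, and any bounded sequence of critical values gives a consistent test.

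\subsection{Representation of an NBUE sample}
By scale invariance, we assume from now on that $\mu_F=1$. Write $X_i=q(E_i)$, where $q(s)=F^{-1}(1-e^{-s})$, and define
$$h(s)=1-e^sW_F(1-e^{-s}),\qquad \eta=\int_0^\infty h(s)e^{-s}ds.$$
Then $F\in\mathcal N$ if and only if $0\leq h\leq1$, and the exponential corresponds to $h=0$. Let
\begin{equation}\label{U}
U(t)=\sum_{i=1}^n\left\{h(E_i)\1(E_i\leq t)+\int_0^{t\wedge E_i}(1-h)\right\},\qquad U_k=U(E_{(k)}),\qquad \mathbf U=(U_1,\ldots,U_n).
\end{equation}
The next lemma is a form of the hazard representation of a centred variable, for which see \cite{EJ}.

\begin{lemma}\label{rep}
We have $q(s)=h(s)+\int_0^s(1-h)$ and $T_k=U_k+(n-k)h(E_{(k)})$. In particular, if $F\in\mathcal N$, then $q(s)\leq1+s$, $T_k\geq U_k$ and $T_n=U_n$.
\end{lemma}

Consequently, for $F\in\mathcal N$,
\begin{equation}\label{pi}
P_F(\widehat\Psi_r>c)\leq\pi_h(c):=P\{\sqrt n\,\psi(\mathbf U)>cU_n\},
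\end{equation}
with equality when $h=0$.

To compare $\mathbf U$ with $\Gamma$, we interpolate between them. For $s>0$, let $u^s(0)$ be the vector \eqref{U} computed from the sample $(s,E_2,\ldots,E_n)$, with $h\1_{(0,s)}$ in place of $h$. Let $k_s=\#\{i\geq2:E_i<s\}$, and obtain $u^s(z)$ by adding $z$ to the coordinates of $u^s(0)$ of index $j>k_s$. Finally, for $a\in[0,1]$ and a function $f$ on $[0,\infty)$, let
$$\mathcal D_af=(1-a)f(0)+a\int_0^\infty f(z)e^{-z}dz-f(a).$$

\begin{lemma}\label{swap}
If $F\in\mathcal N$ and $\phi:\R^n\to\R$ is a Borel function of at most linear growth, then
$$\E\phi(\Gamma)-\E\phi(\mathbf U)=n\int_0^\infty e^{-s}\,\E\big[\mathcal D_{h(s)}\,\phi(u^s(\cdot))\big]\,ds.$$
\end{lemma}

\section{Finite sample properties}\label{s3}
\subsection{Comparison through convex functions}
By Jensen's inequality, $\mathcal D_af\geq0$ whenever $f$ is convex. This leads to a characterisation of the null hypothesis.

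\begin{theorem}\label{cx}
A distribution with mean $1$ is NBUE if and only if $\E\phi(\mathbf T)\leq\E\phi(\Gamma)$ for every $n$ and every convex function $\phi:\R^n\to\R$ that is nonincreasing in its first $n-1$ arguments.
\end{theorem}

In particular, valid critical values can be computed from exponential samples alone.

\begin{corollary}\label{exact}
Let $\widehat\Psi_r^E$ be the statistic computed from $E_1,\ldots,E_n$. For all $n$, $r$ and $c$,
$$\sup_{F\in\mathcal N}P_F(\widehat\Psi_r>c)\leq\inf_{a>0}\E\big(1+a\Gamma_n(\widehat\Psi_r^E-c)\big)_+.$$
The right-hand side tends to $0$ as $c\to\infty$, uniformly in $n$. It therefore provides a consistent test of size at most $\alpha$ for every $n$.
\end{corollary}

\subsection{Comparison of rejection probabilities}
The bound in Corollary~\ref{exact} cannot be replaced by $P_E(\widehat\Psi_r>c)$. The only feature of the statistic that matters here is that one very large observation forces rejection.

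\begin{theorem}\label{never}
Let $A\subset(0,\infty)^n$ be a permutation-invariant Borel set with $P_E(A)>0$, such that $P\{(x,E_2,\ldots,E_n)\in A\}\to0$ as $x\to\infty$. Then $P_F(A)<P_E(A)$ for some $F\in\mathcal N$ with a positive continuous density and finite moments of all orders. In particular, $\Delta_{n,r}(\alpha)>0$ for all $n\geq2$, $r\in[1,\infty]$ and $\alpha\in(0,1/2)$.
\end{theorem}

Hence the regularity assumptions of \cite{LL} do not remove the excess. The theorem also applies to the tests of \cite{HP} and \cite{koul}, which reject exponentiality for large values of $\sum_{k<n}T_k/T_n$ and $\max_k(T_k/T_n-k/n)$, respectively. Taking $A$ to be their rejection regions, we find that, at every sample size, their power falls below their size at some NBUE alternative.

\section{Asymptotic properties of the size}\label{s4}
\subsection{Uniform validity}
Let $\gamma_n=n^{-1/4}\log n$. Let $\mathcal V_h$ be a continuous centred Gaussian process on $[0,1]$, with independent increments and
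$$Var\,\mathcal V_h(1-e^{-t})=\int_0^t(1-h(s))^2e^{-s}ds.$$
Thus $\mathcal V_0$ is a Brownian motion, and $\mathcal B(p)=p\mathcal V_0(1)-\mathcal V_0(p)$ is a Brownian bridge. Although the TTT process need not have a Gaussian limit, $\mathbf U$ admits a Gaussian approximation throughout $\mathcal N$.

\begin{lemma}\label{gauss}
For every $F\in\mathcal N$, the sample and $\mathcal V_h$ can be coupled so that, with probability at least $1-C/n$,
$$\max_{k\leq n}\big|n^{-1/2}(U_k-k)-\mathcal V_h(k/n)\big|\leq C\gamma_n.$$
\end{lemma}

The covariance of $\mathcal V_h$ is dominated by that of $\mathcal V_0$. Since the acceptance regions are not symmetric, Anderson's inequality does not apply. We use instead Corollary~2.2 of \cite{fog}: if $Z$ and $Z'$ are centred Gaussian vectors, $Cov(Z')-Cov(Z)$ is positive semidefinite, and $K$ is closed and convex with $P(Z'\in K)\geq1/2$, then $P(Z\in K)\geq P(Z'\in K)$.

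\begin{proposition}\label{unif}
For $r\in[1,\infty]$ and $\alpha<1/2$, $c_n$ converges to the $(1-\alpha)$ quantile $c_\alpha$ of $\Psi_r(\mathcal B)$, and $\Delta_{n,r}(\alpha)=O(\gamma_n)$.
\end{proposition}

\subsection{Exact order of the excess}
For the supremum statistic, $c_\alpha=\sqrt{\log(1/\alpha)/2}$, and the excess is much smaller than Proposition~\ref{unif} suggests.

\begin{theorem}\label{main}
Let $r=\infty$ and $0<\alpha<e^{-2}$.
\begin{enumerate}
\item $\Delta_{n,\infty}(\alpha)=\exp\{-(1+o(1))c_\alpha\sqrt n\}$.
\item Uniformly over the distributions $F\in\mathcal N$ with mean $1$ and $P_F(\widehat\Psi_\infty>c_n)\geq\alpha$,
$$\int_0^\infty|\overline F(x)-e^{-x}|dx\leq\exp\{-(1+o(1))c_\alpha\sqrt n\}.$$
\end{enumerate}
\end{theorem}

Informally, the rate arises as follows. If one observation of an exponential sample is moved to $x\sqrt n$, the rejection probability becomes approximately $\min\{1,e^{-2c_\alpha(c_\alpha-x)}\}$. Passing to an NBUE distribution reduces dispersion, and this can raise the rejection probability only where the above function fails to be convex, namely at $x=c_\alpha$. An exponential observation reaches that point with probability $e^{-c_\alpha\sqrt n}$. The difficulty is to exclude every other mechanism, including lattice effects, at this level of precision. This is done by the following lemma.

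\begin{lemma}\label{local}
Let $r=\infty$ and $\epsilon\in(0,1)$, and let $c$ range over a compact subset of $(1,\infty)$. There are $\kappa>0$ and $n_0$ such that, for all $n\geq n_0$ and all $F\in\mathcal N$ with $\eta\leq n^{-1/5}$,
$$\pi_h(c)\leq\pi_0(c)-\kappa\eta+n^2e^{-(1-\epsilon)c\sqrt n}.$$
\end{lemma}

The condition $\alpha<e^{-2}$ means $c_\alpha>1$, and covers the conventional levels. It is needed only for the upper bounds. We have not determined the order of the excess for larger $\alpha$ or for finite $r$. The proof also gives no useful value of $n_0$, so a guarantee at a prescribed sample size should be taken from Corollary~\ref{exact}.

\section{An example with two observations}\label{s5}
For $n=2$, the ratio $T_1/T_2=2X_{(1)}/(X_1+X_2)$ is uniform under $P_E$, and, for every $r$, the test rejects when $T_1/T_2<\alpha$. Let $X=t$ with probability $t\in(0,1)$, and $X=1+t$ otherwise. The mean is $1$ and the mean residual life never exceeds $1$, so $X$ is NBUE. The two observations differ with probability $2t(1-t)$, in which case $T_1/T_2=2t/(1+2t)$. At $\alpha=0.1$, letting $t\uparrow1/18$ shows that the size is at least $17/162\approx0.105$.

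\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{rep}]
Let $\tilde q(s)=\E q(s+E)=e^s\int_s^\infty q(t)e^{-t}dt$. Since $W_F(p)=\int_p^1(F^{-1}(v)-F^{-1}(p))dv$, we have $1-h=\tilde q-q$. Moreover, $\tilde q(0)=1$ and $\tilde q'=\tilde q-q$ almost everywhere. Hence $\tilde q(s)=1+\int_0^s(1-h)$, which gives the formula for $q$. Substituting it in $T_k=\sum_iq(E_i\wedge E_{(k)})$ gives the formula for $T_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{swap}]
Let $\Gamma'$ be an independent copy of $\Gamma$, and let $V^k=(U_1,\ldots,U_k,U_k+\Gamma'_1,\ldots,U_k+\Gamma'_{n-k})$, so that $V^0=\Gamma'$ and $V^n=\mathbf U$. Fix $k<n$, condition on $E_{(1)},\ldots,E_{(k)}$, and put $t=E_{(k)}$, with $E_{(0)}=U_0=0$. Let $g(y)$ be the expectation over $\Gamma'$ of
$$\phi(U_1,\ldots,U_k,y,y+\Gamma'_1,\ldots,y+\Gamma'_{n-k-1}).$$
The function $\tilde g(y)=\int_0^\infty g(y+z)e^{-z}dz$ is locally absolutely continuous, with $\tilde g'=\tilde g-g$. Let $y(s)=U_k+(n-k)\int_t^s(1-h)$, which is nondecreasing and Lipschitz.

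The variable $E_{(k+1)}$ has conditional density $f_k(s)=(n-k)e^{-(n-k)(s-t)}\1(s>t)$, and $U_{k+1}=y(s)+h(s)$ at $s=E_{(k+1)}$. So the conditional mean of $\phi(V^{k+1})$ is $\int f_k(s)g(y(s)+h(s))ds$. That of $\phi(V^k)$ is $\tilde g(U_k)$. Integrating the derivative of $e^{-(n-k)(s-t)}\tilde g(y(s))$ gives
$$\tilde g(U_k)=\int f_k(s)\big\{(1-h(s))g(y(s))+h(s)\tilde g(y(s))\big\}ds.$$
Therefore
$$\E\phi(V^k)-\E\phi(V^{k+1})=\int_0^\infty\E\big[f_k(s)\,\mathcal D_{h(s)}g(y(s)+\cdot)\big]ds.$$
Now $f_k(s)$ is the conditional expectation of $\1(E_{(k)}<s<E_{(k+1)})\sum_i\1(E_i>s)$. By exchangeability, the sum may be replaced by $n\1(E_1>s)$, and $P(E_1>s)=e^{-s}$. Given $E_1>s$, $k_s=k$ and the observations below $s$, lack of memory shows that $g(y(s)+z)$ is the conditional mean of $\phi(u^s(z))$. Summing over $k$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cx}]
Let $F\in\mathcal N$. Since $z\mapsto u^s(z)$ is affine, Lemma~\ref{swap} and Jensen's inequality give
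\begin{equation}\label{cxU}
\E\phi(\mathbf U)\leq\E\phi(\Gamma)
\end{equation}
for convex Lipschitz $\phi$, and then for all convex $\phi$ by monotone approximation. If $\phi$ is also nonincreasing in its first $n-1$ arguments, then $\phi(\mathbf T)\leq\phi(\mathbf U)$ by Lemma~\ref{rep}.

Conversely, $\phi(u)=-u_k$ gives $\E T_k\geq k$. At a continuity point $p$ of $F^{-1}$, $T_{\lceil np\rceil}/n\to T_F(p)$ almost surely. The convergence also holds in mean, because $T_k/n$ is bounded by the sample mean. Hence $T_F(p)\geq p$ at these points, and everywhere by left continuity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{exact}]
Apply Theorem~\ref{cx} to $\phi(u)=(1+a(\sqrt n\psi(u)-cu_n))_+$, which is at least $1$ on the rejection region. For the second claim, take $a=1/n$. The sequence $n/\Gamma_n$ is tight, and $\Gamma_n\widehat\Psi_r^E/n\leq2n^{-1/2}\max_k|\Gamma_k-k|$ is bounded in $L^2$ by Doob's inequality. The claim follows by uniform integrability.
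\end{proof}

\begin{proof}[Proof of Theorem~\ref{never}]
Let $\beta=P_E(A)$ and $g(x)=P\{(x,E_2,\ldots,E_n)\in A\}$. Fix $\lambda\in(0,1)$, and choose $v>0$ such that $g(x)\leq(1-\lambda)\beta/2$ for $x\geq\lambda v$. Denote the law of $E+a$ by $P_a$, and define
$$\nu=\int_v^{v+1}\big\{(1-\lambda)P_0-P_{\lambda a}+\lambda P_a\big\}da,\qquad \theta=\min\left\{e^{-v-1},\frac{(1-\lambda)\beta}{16n}\right\}.$$
The measure $P_0-\theta\nu$ has mass $1$ and mean $1$. Its density is continuous, has an exponential tail, and is at least $e^{-x}\{1-\theta(1-\lambda)-\theta\lambda e^{v+1}\}>0$. Let $F$ be its CDF. The quantity $\overline F(t)-\int_t^\infty\overline F$ is linear in the distribution, and equals $-(a-t)_+$ for $P_a$. Hence
$$\overline F(t)-\int_t^\infty\overline F=\theta\int_v^{v+1}\big\{\lambda(a-t)_+-(\lambda a-t)_+\big\}da\geq0,\qquad t\geq0,$$
so $F\in\mathcal N$.

Expand the $n$-fold product of $P_0-\theta\nu$ in powers of $\theta$. As $\nu$ has total variation at most $2$, the terms of order two or more contribute at most $(1+2\theta)^n-1-2n\theta\leq4n^2\theta^2$. Since $\int g\,d\nu\geq(1-\lambda)\beta/2$,
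\begin{equation}\label{low}
P_F(A)\leq\beta-n\theta\int g\,d\nu+4n^2\theta^2\leq\beta-n\theta(1-\lambda)\beta/4.
\end{equation}
Finally, take $A=\{\widehat\Psi_r\leq c_n\}$. As $X_1\to\infty$ with the other observations fixed, $T_k/T_n\to0$ for all $k<n$. So $\widehat\Psi_r$ tends to its supremum, which exceeds $c_n$ because $\alpha>0$. Thus $g(x)\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{gauss}]
Let $m=1-h$ and
$$Z_n(t)=n^{-1/2}\sum_i\left\{\int_0^{t\wedge E_i}m-m(E_i)\1(E_i\leq t)\right\}.$$
This is a martingale with variance $\int_0^tm^2(s)e^{-s}ds$, and $Z_n(E_{(k)})=n^{-1/2}(U_k-k)$. By Lemma~\ref{rep}, the $i$-th summand equals $\min(X_i,q(t))+m(t)\1(E_i>t)-1$. If $\beta_n$ is the empirical process of the uniform variables $1-e^{-E_i}$, it follows that
$$Z_n(t)=-m(t)\beta_n(1-e^{-t})-\int_0^{q(t)}\beta_n(F(x))dx.$$
By \cite{KMT}, $\beta_n$ can be coupled with a Brownian bridge so that their uniform distance is at most $Cn^{-1/2}\log n$, with probability at least $1-1/n$. Replacing $\beta_n$ by this bridge in the last display gives a Gaussian process with the same covariance as $Z_n$, which we take as $\mathcal V_h(1-e^{-t})$. Since $m\leq1$ and $q(t)\leq1+t$, the error is at most $Cn^{-1/2}\log^2n$ for $t\leq2\log n$.

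Outside an event of probability $C/n$, we have $E_{(n)}\leq2\log n$ and, by the Dvoretzky--Kiefer--Wolfowitz inequality, $\max_k|1-e^{-E_{(k)}}-k/n|\leq(\log n/n)^{1/2}$. The process $\mathcal V_h$ is a Brownian motion run on a $1$-Lipschitz clock. With probability $1-C/n$, its oscillations over intervals of this length are at most $C\gamma_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{unif}]
Let $\bar\pi_h(c)=P\{\psi(\mathcal V_h(1/n),\ldots,\mathcal V_h(1))>c\}$. Subtracting $(1,2,\ldots,n)$ from a vector does not change $\psi$, and $U_n/n=1+O(\gamma_n)$ with probability $1-C/n$. So, for $c$ in a bounded set, Lemma~\ref{gauss} gives
\begin{equation}\label{sand}
\pi_h(c+C\gamma_n)-C/n\leq\bar\pi_h(c)\leq\pi_h(c-C\gamma_n)+C/n.
\end{equation}
For $h=0$, the same holds with $P\{\Psi_r(\mathcal B)>c\}$ in the middle, by the Brownian modulus of continuity.

Gaussian measures are log-concave \citep{borell}. Hence the CDF of $\Psi_r(\mathcal B)$, which takes values in $(0,1)$ on $(0,\infty)$, is log-concave there. It is therefore locally Lipschitz and strictly increasing, and it vanishes at $0$. It follows that, locally uniformly in $c>0$,
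\begin{equation}\label{null}
\pi_0(c)=P\{\Psi_r(\mathcal B)>c\}+O(\gamma_n),
\end{equation}
and that $c_n\to c_\alpha$.

For $\theta\in[0,1]$, the function $\theta h$ corresponds to the NBUE distribution of $(1-\theta)E+\theta q(E)$. The covariances of $\mathcal V_h$, $\mathcal V_{\theta h}$ and $\mathcal V_0$ increase in this order, because the variances of their independent increments do. For $c$ near $c_\alpha$ and large $n$, $\bar\pi_0(c)<1/2$. Applying the inequality of \cite{fog} twice, we get $\bar\pi_{\theta h}(c)<1/2$ and then $\bar\pi_h(c)\leq\bar\pi_{\theta h}(c)$. By \eqref{sand},
\begin{equation}\label{mono}
\pi_h(c_n)\leq\pi_{\theta h}(c_n-C\gamma_n)+C/n,\qquad \theta\in[0,1].
\end{equation}
Take $\theta=0$ and use \eqref{pi} and \eqref{null}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{local}]
Put $b=c\sqrt n$, $b'=(1-\epsilon)b$ and $\rho=n^{-1/500}$, so that $\eta\leq\rho^{100}$. All estimates are for large $n$, uniformly in $c$ and $F$. We call a term \textit{negligible} if it is $o(\eta)+o(n^2e^{-b'})$. Define
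$$a_j=\frac{j-b}n,\qquad \ell_j(u)=a_ju_n-u_j,\qquad J=\{j:n\rho\leq j\leq n-n\rho\},\qquad \Lambda(u)=\max_{j\in J}\left(u_n-\frac{u_j}{a_j}\right).$$
Then $\pi_h(c)=P\{\ell_j(\mathbf U)>0\text{ for some }j<n\}$, and $a_j\geq\rho/2$ on $J$. Let $d(t)=h(t)+\int_0^th$, so that $\E d(E)=2\eta$ and $|U_j-\Gamma_j|\leq\sum_id(E_i)$.

\medskip\noindent\textit{Step 1: removing the extreme indices.} We show that, up to a negligible term,
\begin{equation}\label{trim}
\pi_h(c)-\pi_0(c)\leq P\{\Lambda(\mathbf U)>0\}-P\{\Lambda(\Gamma)>0\}.
\end{equation}
For $j\leq b$, $\ell_j(\mathbf U)\leq0$. If $b<j<b+1$, then $a_j<1/n$, and \eqref{cxU} gives $P\{\ell_j(\mathbf U)>0\}\leq\E e^{4\ell_j(\Gamma)}=O(e^{-b})$. Let $J_0=\{j:b+1\leq j<n\}$. Let $\mathcal A$ be the set of vectors $u$ with $\Lambda(u)\leq0$ and $\ell_j(u)>0$ for some $j\in J_0\setminus J$. It suffices to prove that $P(\mathbf U\in\mathcal A,\Gamma\notin\mathcal A)$ is negligible.

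On this event, there is $j\in J_0$ for which exactly one of $\ell_j(\mathbf U)$ and $\ell_j(\Gamma)$ is positive. Then $|\ell_j(\Gamma)|\leq2n\,d(E_i)$ for some $i$, and we may take $i=1$ at the cost of a factor $n$. Let $\mathbf U'$ be the vector \eqref{U} computed from $E_3,\ldots,E_n$. Then $U_j\geq U'_{j-2}$ and $U_n\leq U'_{n-2}+2+E_1+E_2$. So $\mathbf U\in\mathcal A$ and $E_1+E_2\leq b'$ imply the event
$$\mathcal R=\{a_jU'_{n-2}-U'_{j-2}>-b'-2\text{ for some }j\in J_0\setminus J\}.$$
For such $j$, $a_j\Gamma_{n-2}-\Gamma_{j-2}$ is a linear combination of independent exponentials, with mean at most $2-b$. Its coefficients are bounded by $1$, and their squares sum to at most $j(n-j)/n+c^2\leq n\rho+c^2$. Chernoff's bound, which applies to $\mathbf U'$ by \eqref{cxU}, gives $P(\mathcal R)\leq ne^{-\kappa/\rho}$.

As a function of $E_2$, $\ell_j(\Gamma)$ has at most three linear pieces, with slopes $a_j-1$, $a_j-(n-j+1)$ and $a_j$. For $j\in J_0$, each slope has modulus at least $1/n$. Hence $P\{|\ell_j(\Gamma)|\leq y\mid E_i,i\neq2\}\leq6ny$. Since $\mathcal R$ is independent of $(E_1,E_2)$,
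$$P(\mathbf U\in\mathcal A,\Gamma\notin\mathcal A)\leq nP(E_1+E_2>b')+24n^4\eta P(\mathcal R),$$
which is negligible.

\medskip\noindent\textit{Step 2: smoothing.} Let $s_0=\log(2/\rho)$ and $I=\{i\geq2:E_i\in[s_0,s_0+1]\}$. Let $\mathcal G$ be generated by $I$ and by the $E_i$ with $i\notin I$. The event
$$\mathcal O=\big\{|I|\geq n\rho/4,\ \#\{i\geq2:E_i\geq s_0\}\leq n\rho-1\big\}$$
belongs to $\mathcal G$, and $P(\mathcal O^c)\leq Ce^{-\kappa n\rho}$ by binomial tail bounds.

Let $u$ be any of $\mathbf U$, $\Gamma$ and $u^s(z)$. On $\mathcal O$, the order statistics with rank in $J$ lie below $s_0$, so the coordinates $u_j$, $j\in J$, are $\mathcal G$-measurable. Thus
$$\Lambda(u)=L+S,\qquad S=\sum_{i\in I}q_*(E_i),$$
where $L$ is $\mathcal G$-measurable. Here $q_*$ is given by the formula for $q$ in Lemma~\ref{rep}, with $h$, $0$ or $h\1_{(0,s)}$, respectively. It does not depend on $z$, and $|q_*(t)-t|\leq d(t)$.

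Given $\mathcal G$, the terms of $S$ are i.i.d. Their characteristic function $\varphi(\omega)$ is within $8|\omega|\eta/\rho$ of that of $E$ conditioned on $[s_0,s_0+1]$. The modulus of the latter does not depend on $s_0$, and is bounded away from $1$ for $|\omega|\geq1$. Setting $\sigma=\eta/\rho^2+e^{-b}$, we get $|\varphi(\omega)|\leq1-\kappa$ for $1\leq|\omega|\leq1/\sigma$. The standard inequality $1-|\varphi(2\omega)|^2\leq4(1-|\varphi(\omega)|^2)$ then gives $|\varphi(\omega)|\leq e^{-\kappa\omega^2}$ for $|\omega|\leq1$.

Let $\Theta$ be an independent variable with density proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function vanishes outside $[-1,1]$. The function $H(y)=P(y+S+\sigma\Theta>0\mid\mathcal G)$ is nondecreasing. On $\mathcal O$, Fourier inversion and $\sigma\geq e^{-b}$ give
\begin{equation}\label{H}
\|H^{(l)}\|_\infty\leq\int_{|\omega|\leq1/\sigma}|\omega|^{l-1}|\varphi(\omega)|^{n\rho/4}d\omega\leq C(n\rho)^{-l/2},\qquad l=1,2,3.
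\end{equation}
In particular, on $\mathcal O$, $S$ falls in any interval of length $\sigma$ with conditional probability at most $3\sigma\|H'\|_\infty/P(|\Theta|\leq1)$. For nonrandom $u$, define $\phi(u)=P\{\Lambda(u)+\sigma\Theta>0\}$. As $\E|\Theta|<\infty$, replacing the probabilities in \eqref{trim} by $\E\phi(\mathbf U)$ and $\E\phi(\Gamma)$ costs at most $C\sigma(n\rho)^{-1/2}+2P(\mathcal O^c)$, which is negligible.

\medskip\noindent\textit{Step 3: reduction to a second derivative.} Apply Lemma~\ref{swap} to $\phi$. Since $0\leq\phi\leq1$, the contributions of $s>b'$ and of $\mathcal O^c$ are negligible. On $\mathcal O$, we have $\E[\phi(u^s(z))\mid\mathcal G]=H(L(z))$, where $L(z)=\Lambda(u^s(z))-S$ is convex and piecewise linear. Its right derivative $L'(z)$ is the slope of some index $j$ attaining the maximum in $\Lambda$. This slope is $1$ if $j\leq k_s$, and $1-1/a_j$ otherwise. In particular, $|L'|\leq2/\rho$.

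By Taylor's formula, $\mathcal D_af=\int_{(0,\infty)}K_a\,df'$, where $K_a(z)=ae^{-z}-(a-z)_+$ satisfies
$$0\leq K_a(z)\leq ae^{-z},\qquad \int_0^\infty K_a(z)dz=a-a^2/2\geq a/2.$$
For $f=H\circ L$, we have $df'=H''(L)(L')^2dz+H'(L)\,dL'$, and the last measure is nonnegative. So, up to a negligible term,
\begin{equation}\label{duh}
\E\phi(\Gamma)-\E\phi(\mathbf U)\geq n\int_0^{b'}e^{-s}\int_0^\infty K_{h(s)}(z)R(s,z)\,dz\,ds,\qquad R(s,z)=\E\big[\1_{\mathcal O}L'(z)^2H''(L(z))\big].
\end{equation}
By \eqref{H}, $|R|\leq1$. We prove below that
\begin{equation}\label{claim}
nR(s,z)\geq\kappa\qquad\text{for }s\leq b',\ 0\leq z\leq\log^2n.
\end{equation}
The inner integral in \eqref{duh} is then at least $\kappa h(s)/(4n)$, and the right-hand side is at least $\kappa(\eta-e^{-b'})/4$. With Steps 1 and 2, this proves the lemma.

\medskip\noindent\textit{Step 4: approximation of $u^s(z)$.} Fix $s$ and $z$ as in \eqref{claim}; the estimates that follow are uniform in both. Let $e_{(j)}$ and $\Gamma^s_j$ be the order statistics and the TTT statistics of $(s,E_2,\ldots,E_n)$. From \eqref{U},
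$$u^s_j(0)=\Gamma^s_j+N(e_{(j)}\wedge s)-\int_0^{e_{(j)}\wedge s}h,\qquad N(t)=\sum_{i\geq2}\left\{h(E_i)\1(E_i\leq t)-\int_0^{t\wedge E_i}h\right\}.$$
The martingale $N$ has variance at most $n\eta$, so $P(\sup|N|>\rho^{40}\sqrt n)\leq\rho^{20}$. For $j<n$, we have $E_{(j-1)}\leq e_{(j)}\leq E_{(j+1)}$, and hence $\Gamma_{j-1}-E_{(n)}\leq\Gamma^s_j\leq\Gamma_{j+1}+E_{(n)}$. Also, $\Gamma^s_n=\Gamma_n-E_1+s$. With probability at least $1-2/n$, $E_{(n)}$ and all increments of $\Gamma$ are at most $2\log n$. Therefore, with probability $1-O(\rho^{20})$, for all $j$,
$$u^s_j(z)=\Gamma_j+\xi\sqrt n\,\1(j=n)+O(\rho^{40}\sqrt n),\qquad \xi=n^{-1/2}\int_0^s(1-h).$$

Put $y_0=c-\xi$, which lies in $[\epsilon c,c]$. Couple $\Gamma$ with $\mathcal B$ by Lemma~\ref{gauss}, applied with $h=0$. Then $n^{-1/2}\ell_j(u^s(z))=\mathcal B(j/n)+\xi j/n-c+O(\rho^{40})$ with probability $1-O(\rho^{20})$. The process
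$$\mathcal X(t)=(1+t)\,\mathcal B\big(1/(1+t)\big)-ct,\qquad t\geq0,$$
is a Brownian motion with drift $-c$. Let $t_j=n/j-1$. Dividing by $a_j$ and discarding the event $\|\mathcal B\|_\infty>\log n$, we obtain, with probability $1-O(\rho^{20})$,
\begin{equation}\label{path}
n^{-1/2}\big\{u^s_n(z)-u^s_j(z)/a_j\big\}=\mathcal X(t_j)-y_0+O(\rho^{39}),\qquad j\in J.
\end{equation}
The maximum $M$ of $\mathcal X$ and its location $\tau$ have joint density \citep[see, e.g.,][]{BS}
$$p_c(y,t)=\frac{2cy}{\sqrt{2\pi t^3}}\exp\left\{-\frac{(y+ct)^2}{2t}\right\},\qquad \int_0^\infty p_c(y,t)dt=2ce^{-2cy}.$$

\medskip\noindent\textit{Step 5: proof of \eqref{claim}.} Let $w(t)=1$ if $1/(1+t)\leq1-e^{-s}$, and $w(t)=t^2$ otherwise. For $|y|\leq\rho^4$, define
$$Q(y)=\E\big[\1_{\mathcal O}L'(z)^2\1\{\Lambda(u^s(z))+\sigma\Theta>-y\sqrt n\}\big],\qquad Q_\infty(y)=\E\big[w(\tau)\1\{M>y_0-y\}\big].$$
Conditioning on $\mathcal G$ gives $Q(y)=\E[\1_{\mathcal O}L'(z)^2H(L(z)+y\sqrt n)]$. Thus $Q''(0)=nR(s,z)$, and $|Q'''|\leq C\rho^{-7/2}$ by \eqref{H}. The explicit density shows that $|Q_\infty'''|\leq C$.

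We claim that $|Q(y)-Q_\infty(y)|\leq C\rho^{10}$. Discard the event on which \eqref{path} fails, together with the following events.
\begin{enumerate}
\item[(a)] The events $\mathcal O^c$, $|\sigma\Theta|>n^{1/4}$ and $|k_s/n-(1-e^{-s})|>\rho^{14}$, and the event that $\mathcal X$ oscillates by more than $\rho^{39}$ between two consecutive points $t_j$, $j\in J$. These points lie in $[0,1/\rho]$, have mesh at most $1/(n\rho^2)$, and span an interval containing $[2\rho,1/(2\rho)]$. The total probability is $O(\rho^{20})$.
\item[(b)] The event $|M-y_0+y|\leq\rho^{38}$, which has probability $O(\rho^{38})$.
\item[(c)] The event that $M\geq y_0/2$ and either $\tau\notin[2\rho,1/(2\rho)]$ or $|1/(1+\tau)-(1-e^{-s})|\leq3\rho^{14}$. The first case has probability $O(e^{-\kappa/\rho})$. Otherwise, $\tau$ is confined to a set of length $O(\rho^{12})$, and $\int_{y_0/2}^\infty p_c(x,t)dx$ is bounded in $t$. So the probability is $O(\rho^{12})$.
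\item[(d)] The event that $\tau\leq1/\rho$ and $\mathcal X(t)\geq M-\rho^{38}$ for some $t\leq1/\rho$ with $|t-\tau|\geq2\rho^{14}$. In this case, one of $O(\rho^{-15})$ intervals $[i\rho^{14},(i+1)\rho^{14}]$ separates $t$ from $\tau$, and the suprema of $\mathcal X$ on its two sides differ by at most $\rho^{38}$. For a fixed interval, this difference is the increment over the interval plus an independent variable, so its density is at most $\rho^{-7}$. The probability is $O(\rho^{16})$.
\end{enumerate}

On the remaining event, if $M<y_0/2$, both indicators in $Q$ and $Q_\infty$ vanish. If $M\geq y_0/2$, then $n^{-1/2}\Lambda(u^s(z))=M-y_0+O(\rho^{39})$, and the indicators agree by (b). In this case, every maximising index $j$ satisfies $|t_j-\tau|<2\rho^{14}$ by (d). Since $j/n=1/(1+t_j)$, (a) and (c) show that $j\leq k_s$ exactly when $1/(1+\tau)\leq1-e^{-s}$. As $1-1/a_j=-t_j+O(n^{-1/2}\rho^{-2})$, we get $L'(z)^2=w(\tau)+O(\rho^{13})$.

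The discarded events have probability $O(\rho^{12})$. They contribute $O(\rho^{10})$, because $L'(z)^2\leq4\rho^{-2}$ and $\E[\tau^2\1(\tau>1/\rho)]=O(e^{-\kappa/\rho})$. This proves the claim. Comparing second differences with step $\rho^4$, we conclude that
$$|Q''(0)-Q_\infty''(0)|\leq C\rho^{10}\rho^{-8}+C\rho^4\rho^{-7/2}\longrightarrow0.$$

It remains to bound from below
$$Q_\infty''(0)=-\int_0^\infty w(t)\,\partial_yp_c(y_0,t)dt=\int_0^\infty w(t)\left(c-\frac1{y_0}+\frac{y_0}t\right)p_c(y_0,t)dt.$$
If $s\leq\log n$, then $y_0=c+o(1)$. Since $c-1/c$ is positive and bounded away from $0$, and $w(t)\geq\min(1,t^2)$, the integral is at least $\kappa$. If $s>\log n$, then $w(t)=1$ for $t\geq1/(n-1)$, and the integral equals $4c^2e^{-2cy_0}+o(1)$, which is again at least $\kappa$. This proves \eqref{claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{unif}, $c_n\to c_\alpha>1$. Fix $\epsilon\in(0,1)$, and let $F\in\mathcal N$. If $\eta>n^{-1/5}$, apply \eqref{mono} with $\theta=n^{-1/5}/\eta$, then Lemma~\ref{local} to $\theta h$, and then \eqref{null}. For large $n$, uniformly in $F$, this gives
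$$\pi_h(c_n)\leq\alpha+O(\gamma_n)-\kappa n^{-1/5}<\alpha.$$
If $\eta\leq n^{-1/5}$, Lemma~\ref{local} gives directly
$$\pi_h(c_n)\leq\alpha-\kappa\eta+n^2e^{-(1-\epsilon)c_n\sqrt n}.$$
Since $\epsilon$ is arbitrary, \eqref{pi} yields the upper bound in part 1. The same inequalities show that $P_F(\widehat\Psi_\infty>c_n)\geq\alpha$ forces $\kappa\eta\leq n^2e^{-(1-\epsilon)c_n\sqrt n}$. Part 2 follows, because $\int|\overline F(x)-e^{-x}|dx=\E|q(E)-E|\leq2\eta$.

For the lower bound, fix $c'>c_\alpha$ and $\lambda\in(0,1)$. For the sample $(x,E_2,\ldots,E_n)$,
$$\widehat\Psi_\infty\geq\sqrt n\,\widehat\delta\left(\frac{n-1}n\right)\geq\sqrt n\,\frac{x-\max_{i\geq2}E_i}{x+\sum_{i\geq2}E_i}-\frac1{\sqrt n}.$$
The right-hand side increases with $x$, and at $x=c'\sqrt n$ it tends to $c'$ in probability. So, for large $n$, the proof of Theorem~\ref{never} applies with $A=\{\widehat\Psi_\infty\leq c_n\}$, $v=c'\sqrt n/\lambda$ and $\theta=e^{-v-1}$. By \eqref{low},
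$$\liminf_{n\to\infty}n^{-1/2}\log\Delta_{n,\infty}(\alpha)\geq-c'/\lambda.$$
Letting $c'\downarrow c_\alpha$ and $\lambda\uparrow1$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barlow and Proschan(1966)]{BP}
Barlow, R.E., Proschan, F., 1966. Inequalities for linear combinations of order statistics from restricted families. Ann. Math. Statist. 37, 1574--1592.

\bibitem[Borell(1974)]{borell}
Borell, C., 1974. Convex measures on locally convex spaces. Ark. Mat. 12, 239--252.

\bibitem[Borodin and Salminen(2002)]{BS}
Borodin, A.N., Salminen, P., 2002. Handbook of Brownian Motion: Facts and Formulae, 2nd ed. Birkh\"auser, Basel.

\bibitem[Efron and Johnstone(1990)]{EJ}
Efron, B., Johnstone, I.M., 1990. Fisher's information in terms of the hazard rate. Ann. Statist. 18, 38--62.

\bibitem[Fogarty(2026)]{fog}
Fogarty, C.B., 2026. Gaussian comparison above the median. arXiv:2607.06874.

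\bibitem[Hollander and Proschan(1975)]{HP}
Hollander, M., Proschan, F., 1975. Tests for the mean residual life. Biometrika 62, 585--593.

\bibitem[Kochar et~al.(2007)]{KLX}
Kochar, S., Li, X., Xu, M., 2007. Excess wealth order and sample spacings. Stat. Methodol. 4, 385--392.

\bibitem[Koml\'os et~al.(1975)]{KMT}
Koml\'os, J., Major, P., Tusn\'ady, G., 1975. An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete 32, 111--131.

\bibitem[Koul(1978)]{koul}
Koul, H.L., 1978. Testing for new is better than used in expectation. Comm. Statist. Theory Methods 7, 685--701.

\bibitem[Lando(2024)]{lando}
Lando, T., 2024. As cited in Sections 1 and 4 of Lando and Legramanti (2026).

\bibitem[Lando et~al.(2023)]{LAO}
Lando, T., Arab, I., Oliveira, P.E., 2023. Transform orders and stochastic monotonicity of statistical functionals. Scand. J. Stat. 50. arXiv:2112.02383.

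\bibitem[Lando and Legramanti(2026)]{LL}
Lando, T., Legramanti, S., 2026. Bootstrap-based tests for the total time on test and the excess wealth orders. J. Statist. Plann. Inference 241, 106315. arXiv:2310.13339.

\bibitem[Marshall and Olkin(2007)]{MO}
Marshall, A.W., Olkin, I., 2007. Life Distributions. Springer, New York.

\bibitem[Tenga and Santner(1984)]{TS}
Tenga, R., Santner, T.J., 1984. Testing goodness of fit to the increasing failure rate family. Naval Res. Logist. Quart. 31, 617--630.

\end{thebibliography}
\end{document}
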